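# Truth Serums for Heterogeneous Crowds with Any Number of Answers

Claude

*Autonomous unpublished manuscript*

We study the elicitation of unverifiable evaluations from agents who have private biases, report nothing but their answers, and perform as few as one task each. Kamble et al. [2015] gave a mechanism for binary questions under a regularity condition, and asked what the right condition is for $K\ge 3$ answers. We give such a condition, show that it is maximal, and determine exactly how many raters it requires. If objects have $L$ hidden types, strictly truthful detail-free elicitation from a regular population is possible, as the number of objects grows, if and only if each object has at least
$$\max\{L,\ 2(L-K)+3\}$$
raters. In the standard labeling model, where $L=K$, this says that $K$ answers need exactly $K$ raters. In the limit, our mechanism pays every agent at least as much under truthful reporting as under any other symmetric strategy profile. We also show that, unlike in the binary case, no fixed number of objects suffices for all regular populations.

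## 1. INTRODUCTION

Crowds label images, review businesses and grade essays. These tasks usually offer more than two answers, and the people who perform them are not alike. One grader is harsh, another is lenient, and a third confuses neighboring grades. Many participants also contribute only once or twice. The platform therefore sees a great deal of data about the population and almost none about any individual.

Can such a platform make honesty strictly optimal without knowing any correct answers? Kamble et al. [2015] formulated this problem for a large collection of similar tasks with a bounded workload per agent. They showed that unrestricted heterogeneity makes it impossible. For binary questions they identified a *regularity* condition under which an agreement reward between two raters succeeds. They left two questions open: what regularity should mean for more than two answers, and what happens when the number of tasks is limited. General-purpose mechanisms developed since then handle heterogeneity by giving every agent a batch of tasks, so they do not cover this setting.

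In this paper we address both questions. We call a population regular if each answer has a *prototype*, a type of object on which every agent is more likely to give that answer than she is on any other type. Agents may be arbitrarily noisy and biased, and may disagree about how the remaining types rank.

Our main result is that, with $K\ge3$ answers and $L$ types, a regular population can be elicited if and only if the number of raters per object is at least
$$m^*=\max\{L,\ 2(L-K)+3\}$$
(Theorems 4.1 and 5.4). The mechanism works even if each agent performs one task. The impossibility covers all payment rules and every bounded workload. Three further results complete the picture.

— In the limit, truthful reporting is the best symmetric profile for every agent, whatever her bias (Theorem 4.5).

— No single finite mechanism is strictly truthful for all regular populations, however many raters and objects it uses (Theorem 5.3). If a margin of regularity and a lower bound on the frequency of prototypes are known, a finite output agreement rule does suffice (Proposition 4.6).

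— Apart from boundary points, regularity cannot be relaxed to any larger convex condition. When $L=K$, it is the unique largest elicitable convex condition that treats the answers symmetrically and admits a perfect rater (Theorem 6.1).

The mechanism rests on a simple idea. Suppose we could pay for the report $s$ only when the object is the prototype of $s$, in inverse proportion to the frequency of that prototype. Every regular agent would then be truthful. We never observe the type, but this payment can be reproduced in expectation from a few peer reports by polynomial interpolation.

The impossibility results rest on a symmetry. Hidden types have no observable names, and we construct analytic families of models along which the types trade places. A truthful mechanism must single out the prototypes of $s$ and $t$, as an unordered pair, for any two answers $s,t$. With two answers, exchanging the prototypes preserves the only such pair. With three or more it does not.

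Section 2 gives the model and Section 3 reviews earlier work. Section 4 presents the mechanisms, and Section 5 proves the lower bounds. Section 6 treats populations that are not regular, and Section 7 concludes.

## 2. MODEL

We use the heterogeneous model of Kamble et al. [2015]. There are $N$ objects. Each has a hidden type in $\mathcal H=\{1,\dots,L\}$, drawn independently from a prior $\alpha$ with all $\alpha_h>0$. Evaluations take values in $\mathcal S=\{1,\dots,K\}$. Unless we say otherwise, $L\ge K\ge3$. We write $\Delta\subset\mathbb R^K$ for the probability simplex and $e_1,\dots,e_K$ for its vertices.

Each agent has a private *filter* $p$, where $p(s|h)$ is the probability that she evaluates an object of type $h$ as $s$. We call $p_h=p(\cdot|h)\in\Delta$ a row of the filter and $p(s|\cdot)\in\mathbb R^L$ a column. A *domain* $\mathcal B$ is a set of filters, none of which has a zero column. Filters are drawn independently from a distribution $\mathcal Q$ on $\mathcal B$, and independently of the types. Given the filters and types, all evaluations are independent. We call $(\alpha,\mathcal Q)$ a *model on* $\mathcal B$, and we call the mean $q$ of $\mathcal Q$ the *ensemble filter*.

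For each $N$, an assignment of agents to objects is fixed in advance. Each object has $m$ raters, and each agent rates at most $Q$ objects, where $m$ and $Q$ do not depend on $N$. Our results hold for every such sequence of assignments. A *mechanism* specifies a real payment $\tau_j$ for each agent $j$ as a function of all reports. Agents maximize expected payment, so a randomized payment can be replaced by its mean. The designer knows $K$, $L$ and $\mathcal B$, but not the model.

*Definition* 2.1. A mechanism is *strictly truthful at* $(\alpha,\mathcal Q,p)$ if, when the others are truthful, any agent with filter $p$ strictly prefers reporting her vector of evaluations to reporting any other vector, whatever her evaluations are. A domain $\mathcal B$ is *elicitable with $m$ raters* if there is a sequence of mechanisms, one for each $N$, such that for every model on $\mathcal B$ and every $p\in\mathcal B$, all but finitely many of them are strictly truthful at $(\alpha,\mathcal Q,p)$.

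This is strict detail-free Bayes-Nash incentive compatibility [Kamble et al. 2015, Definition 5.1] in the regime $N\to\infty$, for priors of full support. As in that definition, $p$ ranges over $\mathcal B$ whatever $\mathcal Q$ is. Some restriction on priors is unavoidable, since under a point mass an evaluation says nothing about anyone else's.

*Definition* 2.2. A filter $p$ is *regular* if
$$p(s|s)>p(s|h)\qquad\text{for all } s\in\mathcal S \text{ and } h\in\mathcal H\setminus\{s\}. \tag{1}$$
Type $s$ is then the *prototype* of answer $s$. The *margin* $\gamma(p)$ is the smallest gap in (1). The domain of all regular filters is denoted by $\mathcal R$.

If $\mathcal Q$ is a distribution on $\mathcal R$, then $q\in\mathcal R$. For $K=2$, condition (1) coincides with the strict regularity of Kamble et al. when $L\le3$, and is weaker when $L>3$. For $L=K$, the model is that of Dawid and Skene [1979], and (1) asks that each column of a worker's confusion matrix peak on the diagonal.

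*Example* 2.3. **A harsh grader:** Essays receive grades A, B or C. An essay is a clear A, a clear B, a clear C, or borderline. One grader's distributions over grades for these four types are
$$(.2,.2,.6),\qquad(.1,.3,.6),\qquad(.05,.15,.8),\qquad(.15,.25,.6).$$
Her most common grade is C for every type of essay, yet she is regular. Here $K=3$ and $L=4$, so $m^*=5$.

## 3. RELATED WORK

Elicitation without verification began with the peer-prediction method [Miller et al. 2005] and the Bayesian truth serum [Prelec 2004]. The first needs a known model and the second asks for predictions. Dasgupta and Ghosh [2013] avoided both requirements for heterogeneous agents with binary answers by using several tasks. The closest work to ours is [Kamble et al. 2015], whose model and questions we adopt. Its later version [Kamble et al. 2023] concentrates on homogeneous populations. Radanovic and Faltings [2015] also proved an impossibility result for unrestricted heterogeneity.

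For larger answer sets, the peer truth serum [Radanovic et al. 2016] assumes a self-predicting condition on beliefs about a peer. Correlated agreement [Shnayder et al. 2016] needs the signs of the correlations between agents, and Agarwal et al. [2020] learn these by clustering agents who perform many tasks. Mutual information mechanisms [Kong and Schoenebeck 2019] introduced the use of data processing to rank strategy profiles, an idea we use in Section 4.1. The determinant mechanism [Kong 2020] accommodates arbitrary heterogeneity with $2K$ tasks per agent. Truthfulness remains a best response in it when reports may depend on all of an agent's evaluations, but not a strict one [Frongillo 2026]. For example, an agent whose evaluations all coincide is indifferent among all reports.

Scoring against an estimated latent variable is an established idea. Liu et al. [2020] estimate binary error rates from agreement statistics. Schoenebeck and Yu [2020] pay an agent who performs many tasks her mutual information with estimated labels.

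Frongillo and Witkowski [2017] and Zheng et al. [2021] characterize elicitability through power diagrams, for single tasks and for payments that add across tasks, respectively. Aznag et al. [2026] and Kong [2026] use the polynomial form of expected payments to bound the number of tasks when all joint distributions are allowed. Our lower bounds also use polynomiality and, like Kong's, orders of vanishing. They concern a different resource, the number of raters per object, and they hold on a domain that can be elicited with one task per agent.

Finally, a mixture of $L$ distributions is identified by groups of $2L-1$ samples [Vandermeulen and Scott 2019]. Fewer suffice when small sets of components are linearly independent [Vandermeulen and Saitenmacher 2022], and the case $L=K$ of our Lemma 4.3 follows from that result. Failure of identification does not itself prevent elicitation: two raters do not identify the binary model, yet they suffice to elicit it. Section 5 supplies the additional argument that is needed.

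## 4. REGULAR POPULATION

For a finitely supported probability measure $\nu$ on $\Delta$, let
$$M(\nu)=\sum_x\nu(x)\,x^{\otimes m}.$$
The $m$ evaluations of an object have joint law $M(\mu)$, where $\mu=\sum_h\alpha_h\delta_{q_h}$.

Call $\nu$ *regular* if it has distinct atoms $a_1,\dots,a_K$ such that $a_s(s)>x(s)$ for every atom $x\ne a_s$. These atoms are determined by $\nu$. For a model on $\mathcal R$, the measure $\mu$ is regular, with $a_s=q_s$ and $\mu(a_s)=\alpha_s$. It may have fewer than $L$ atoms, since other rows may coincide.

For real $k\ge1$, let $\mathcal C_k$ be the set of regular measures with at most $L$ atoms in which all weights, all distances between atoms, and all gaps $a_s(s)-x(s)$ are at least $1/k$. Norms are Euclidean throughout. The set $\mathcal C_k$ is compact, and it is nonempty for $k\ge K$.

For each agent $j$, fix a set of *calibration objects* that share no rater with one another or with any of her objects. An object shares raters with at most $m(Q-1)$ others, so a greedy choice yields $n\ge(N-mQ^2)/(mQ)$ of them. Under truthful reporting, they give $n$ independent samples from $M(\mu)$, independent of the types and evaluations of $j$'s objects.

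**Mechanism 1 (Regular population, $m\ge m^*$):**

- Let $\widehat M$ be the empirical distribution of the report tuples on agent $j$'s calibration objects.
- Among the measures $\nu\in\mathcal C_{\log N}$ with $\|M(\nu)-\widehat M\|\le N^{-1/3}$, choose one with the fewest atoms. If there is none, pay $j$ zero.
- Suppose $j$ reports $s$ for an object. Let $b_1,\dots,b_\ell$ be the atoms of $\nu$ other than $a_s$. Since $\ell\le L-1\le m-1$, we can take the reports $z_1,\dots,z_\ell$ of $\ell$ distinct other raters of this object. Pay
$$\frac1{\nu(a_s)}\prod_{i=1}^{\ell}\frac{\langle e_{z_i}-b_i,\ a_s-b_i\rangle}{\|a_s-b_i\|^2}.\tag{2}$$
- Add these payments over $j$'s objects.

THEOREM 4.1. *Let $m\ge m^*$. For every model on $\mathcal R$ there is a sequence $\varepsilon_N\to0$ such that Mechanism 1 is strictly truthful at $(\alpha,\mathcal Q,p)$ whenever $\gamma(p)>\varepsilon_N$. In particular, $\mathcal R$ is elicitable with $m$ raters.*

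Thus, if margins in the population are bounded away from zero, truthful reporting is an exact strict equilibrium for all large $N$.

The proof uses three lemmas. The first is a known fact of Cayley–Bacharach type [Eisenbud et al. 1996; Bastianelli et al. 2014], which we prove for completeness.

LEMMA 4.2. *Let $\xi$ be a nonzero signed measure on $\mathbb R^K$ with finite support $Z$, and suppose that it annihilates all polynomials of degree at most $m$. Then $|Z|\ge m+2$. If $Z$ is not contained in a line, then $|Z|\ge2m+2$.*

PROOF. If $|Z|\le m+1$, some product of at most $m$ affine functions vanishes at all points of $Z$ but one, which is impossible.

We prove the second claim by induction. It is immediate for $m=0$. For $m\ge1$, take a line $\Lambda$ containing as many points of $Z$ as possible. Choose an affine function $f$ that vanishes on $\Lambda$ and at no point of $Z\setminus\Lambda$. Then $f\xi$ has support $Z\setminus\Lambda\neq\emptyset$ and annihilates polynomials of degree at most $m-1$. If $Z\setminus\Lambda$ is not collinear, it has at least $2m$ points, and $\Lambda$ contains at least two more. If it is collinear, it has at least $m+1$ points, and so does $Z\cap\Lambda$ by the choice of $\Lambda$. □

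LEMMA 4.3. *Let $m\ge m^*$, and let $\mu,\nu$ be probability measures on $\Delta$ with at most $L$ atoms each. If $\mu$ is regular and $M(\mu)=M(\nu)$, then $\mu=\nu$.*

PROOF. Coordinates on $\Delta$ sum to one, so $\mu-\nu$ annihilates all polynomials of degree at most $m$. Suppose its support $Z$ is nonempty. Since $|Z|\le2L<2m+2$, Lemma 4.2 shows that $Z$ lies on a line $\Lambda$ and that
$$|Z|\ge m+2\ge2(L-K)+5.$$
Each $a_s$ is the unique maximizer of a linear function among the atoms of $\mu$, so it does not lie between two other atoms. Hence at most two of the $a_s$ are on $\Lambda$. At least $K-2$ are off $\Lambda$, and these are also atoms of $\nu$. Each measure therefore has at most $L-K+2$ atoms on $\Lambda$. This gives $|Z|\le2(L-K)+4$, a contradiction. □

Let $F_s(x)$ be the expression (2) with every $e_{z_i}$ replaced by $x$, and set $F_s=0$ if no $\nu$ is chosen. If the peers report independently from $x$, then $F_s(x)$ is the expected payment for the report $s$, given the calibration data. On the atoms of $\nu$, we have $F_s(x)=\mathbf 1_{\{x=a_s\}}/\nu(a_s)$.

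LEMMA 4.4. *Let $m\ge m^*$, and let the calibration samples have law $M(\mu)$, where $\mu$ has at most $L$ atoms. Let $x$ be an atom of $\mu$. The following hold as $N\to\infty$, uniformly over agents.*

*(a) If $\mu$ is regular, with distinguished atoms $a_s$, then $E[F_s(x)]\to\mathbf 1_{\{x=a_s\}}/\mu(a_s)$.*

*(b) If $\mu$ is not regular, then $E[F_s(x)]\to0$.*

PROOF. Let $\mathcal E$ be the event $\|\widehat M-M(\mu)\|\le N^{-1/3}$. Since $E\|\widehat M-M(\mu)\|^2\le1/n$, its complement has probability $O(N^{-1/3})$. The definition of $\mathcal C_{\log N}$ gives $|F_s|\le(2\log N)^L$ on $\Delta$. So the complement of $\mathcal E$ contributes $o(1)$ to the expectation. On $\mathcal E$, any chosen measure satisfies
$$\|M(\nu)-M(\mu)\|\le2N^{-1/3}.\tag{3}$$

(a) For large $N$ we have $\mu\in\mathcal C_{\log N}$. So on $\mathcal E$ a measure is chosen, and it has no more atoms than $\mu$. Take any sequence of outcomes in $\mathcal E$, one for each $N$, and let $\nu_N$ be the chosen measures. Every weak limit point has at most $L$ atoms, so it equals $\mu$ by (3) and Lemma 4.3. Hence $\nu_N\to\mu$.

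Because $\nu_N$ has no more atoms than $\mu$, it eventually has exactly one atom near each atom of $\mu$ and no others. These atoms and their weights converge. The strict inequalities defining regularity show that the distinguished atoms of $\nu_N$ converge to the corresponding ones of $\mu$. Thus $F_s(x)$ has the stated limit. The sequence of outcomes was arbitrary, so the convergence is uniform on $\mathcal E$.

(b) For $k\ge K$, let $d(k)=\min_{\nu\in\mathcal C_k}\|M(\nu)-M(\mu)\|$. By compactness and Lemma 4.3, $d(k)>0$. The function $1/d$ is semialgebraic by the Tarski–Seidenberg theorem. Every semialgebraic function on a half-line is eventually bounded by a power of its argument [Bochnak et al. 1998, Proposition 2.6.1]. So there is a constant $c$ with $d(\log N)\ge(\log N)^{-c}>2N^{-1/3}$ for large $N$. By (3), no measure is then chosen on $\mathcal E$. □

PROOF OF THEOREM 4.1. Suppose everyone but $j$ is truthful, and put $w_N(s,h)=\alpha_hE[F_s(q_h)]$. By Lemma 4.4(a), $w_N(s,h)\to\mathbf 1_{\{h=s\}}$. Let
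$$\varepsilon_N=2\max_{j,s}\sum_h\big|w_N(s,h)-\mathbf 1_{\{h=s\}}\big|.$$
Agent $j$'s report on an object affects only her payment for that object. Her other evaluations carry no information about its type, her peers' filters, or the calibration data. If her evaluation is $y$, the report $s$ therefore has expected payment
$$\frac{\sum_hw_N(s,h)\,p(y|h)}{\sum_h\alpha_h\,p(y|h)}.\tag{4}$$
The denominator does not depend on $s$, and the numerator is within $\varepsilon_N/2$ of $p(y|s)$. For $s\ne y$ we have $p(y|y)-p(y|s)\ge\gamma(p)$. So $y$ is the unique best report whenever $\gamma(p)>\varepsilon_N$. □

### 4.1. Comparison with other strategy profiles

A *symmetric profile* is a measurable rule $p\mapsto\sigma_p$. Under it, an agent with filter $p$ and evaluation $y$ reports $s$ with probability $\sigma_p(s|y)$, independently across objects. Agents with different biases may thus lie in different ways.

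THEOREM 4.5. *Let $m\ge m^*$ and fix a model on $\mathcal R$. Under any symmetric profile, the expected payment per object that Mechanism 1 makes to an agent with filter $p\in\mathcal R$ converges to a limit that is at most*
$$\Phi(p)=\sum_{y\in\mathcal S}p(y|y).$$
*The truthful profile attains $\Phi(p)$ for every $p$. In any symmetric profile, all agents who attain this bound apply one and the same permutation to their evaluations.*

PROOF. Let $q'$ be the ensemble filter of the reports, and let $\mu'=\sum_h\alpha_h\delta_{q'_h}$. If $\mu'$ is not regular, the limit is $0<\Phi(p)$ by Lemma 4.4(b).

Otherwise, let $a_s$ be the distinguished atoms of $\mu'$, let $A_s=\{h:q'_h=a_s\}$, and let $\lambda_s$ be $\alpha$ conditioned on $A_s$. By Lemma 4.4(a) and (1), the limit is
$$\sum_y\sum_s\sigma_p(s|y)\sum_h\lambda_s(h)\,p(y|h)\ \le\ \sum_yp(y|y).$$
Equality holds exactly when $A_s=\{y\}$ for all pairs with $\sigma_p(s|y)>0$. This is true of the truthful profile. In general, the sets $A_s$ are disjoint and do not depend on $p$, so equality forces $\sigma_p$ to be a permutation determined by them. □

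The quantity $\log\Phi(p)=\log\sum_y\max_hp(y|h)$ is the maximal leakage of the agent's filter [Issa et al. 2020], which is the information of order $\infty$ of Sibson [1969]. The square-root rule of Kamble et al. for homogeneous populations pays $\sum_s(\sum_h\alpha_hq(s|h)^2)^{1/2}$, which corresponds to order $2$.

### 4.2. An output agreement alternative

When a margin is known, a simpler rule works with a finite number of objects and without knowledge of $L$. For $m=2$ it is, up to smoothing, the binary mechanism of Kamble et al.

**Mechanism 2 (Unanimous agreement):**

- Let $Z_s$ count agent $j$'s calibration objects on which the first $m-1$ raters all report $s$.
- For each of her objects, pay $j$ the amount $(n+1)/(1+Z_s)$ if all $m$ raters report $s$. Pay zero if they disagree.

PROPOSITION 4.6. *Let $\delta,\beta\in(0,1)$, and suppose that*
$$m-1\ge\frac1\delta\ln\frac4{\beta\delta},\qquad n\ge\frac{\ln(4/\delta)}{\beta\,\delta^{m-1}}.$$
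*Then Mechanism 2 is strictly truthful at every $(\alpha,\mathcal Q,p)$ with $\gamma(p),\gamma(q)\ge\delta$ and $\alpha_s\ge\beta$ for all $s\in\mathcal S$.*

PROOF. Let $f_s=\sum_h\alpha_hq(s|h)^{m-1}\ge\beta\delta^{m-1}$. Since $Z_s$ is binomial,
$$E\Big[\frac{n+1}{1+Z_s}\Big]=\frac{\kappa_s}{f_s},\qquad\kappa_s=1-(1-f_s)^{n+1}\ge1-\frac\delta4 .$$
Define a probability vector by $\lambda_s(h)=\alpha_hq(s|h)^{m-1}/f_s$. For $h\ne s$ we have $q(s|h)\le(1-\delta)q(s|s)$, so $1-\lambda_s(s)\le(1-\delta)^{m-1}/\beta\le\delta/4$.

The expected payment has the form (4), with numerator $\kappa_s\sum_h\lambda_s(h)p(y|h)$. For $s=y$ this is at least $(1-\delta/2)\,p(y|y)$. For $s\neq y$ it is at most $p(y|s)+\frac\delta4p(y|y)\le(1-3\delta/4)\,p(y|y)$. □

## 5. LIMITS ON ELICITATION

We now consider arbitrary mechanisms. Fix distinct answers $s,t$, an agent $j$ who rates objects $1,\dots,d$, and a model $(\alpha,\delta_q)$ in which all the other agents have filter $q$. Let $z$ range over the reports of the others, and let $z^i$ denote the tuple of their reports on object $i$. Define
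$$D(x_1,\dots,x_d;M)=\sum_z\big[\tau_j(s,\dots,s;z)-\tau_j(t,\dots,t;z)\big]\prod_{i\le d}x_i^{\otimes(m-1)}(z^i)\prod_{i>d}M(z^i).$$
With $M=\sum_h\alpha_hq_h^{\otimes m}$, define the *gain polynomial* on $\mathbb R^L$ by
$$G(v)=\sum_{h_1,\dots,h_d}D(q_{h_1},\dots,q_{h_d};M)\prod_{i=1}^d\alpha_{h_i}v_{h_i}.\tag{5}$$
It is homogeneous of degree $d$. Suppose $j$ has filter $p$ and all her evaluations equal $y$. Her expected gain from reporting $(s,\dots,s)$ rather than $(t,\dots,t)$ is then a positive multiple of $G(p(y|\cdot))$. So strict truthfulness at $(\alpha,\delta_q,p)$ implies
$$G(p(s|\cdot))>0>G(p(t|\cdot)).\tag{6}$$

Let $C_s=\{v\in\mathbb R^L: v_s>v_h>0\text{ for all }h\neq s\}$. Every $v\in C_s$ is a positive multiple of column $s$ of a regular filter. To see this, scale $v$ so that its entries are below $1/2$, and use it as column $s$. In each row $h\in\mathcal S\setminus\{s\}$, put the remaining mass on answer $h$. In every other row, divide it equally among the $K-1\ge2$ answers other than $s$. Each column $y\ne s$ then exceeds $1/2$ in row $y$ and nowhere else.

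Say that a polynomial *separates $s$ from $t$* if it is nonnegative on $C_s$ and nonpositive on $C_t$. For a nonzero polynomial $G$ and a pair $e=\{g,h\}$ of types, let $\operatorname{ord}_eG$ be the largest $k$ such that $(v_g-v_h)^k$ divides $G$.

LEMMA 5.1. *If a nonzero polynomial $G$ separates $s$ from $t$, then $\{s,t\}$ is the unique pair $e$ for which $\operatorname{ord}_eG$ is odd.*

PROOF. Write $G=(v_g-v_h)^kG_1$ with $k=\operatorname{ord}_eG$. Then $G_1$ is nonzero on a dense subset of the hyperplane $v_g=v_h$. Near a point of that subset, $G$ changes sign across the hyperplane exactly when $k$ is odd.

If $e=\{s,t\}$, choose such a point with positive coordinates at which $v_s=v_t$ exceeds all other coordinates. Locally, the two sides of the hyperplane lie in $C_s$ and $C_t$, so $k$ is odd. If $e\ne\{s,t\}$, then $e$ omits $s$ or $t$. The hyperplane then passes through the open set $C_s$ or $C_t$, where $G$ does not change sign. So $k$ is even. □

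The lemma also shows that the limiting payments of Mechanism 1 are forced. Suppose that expected payments of the form (4), with coefficients $w(s,h)$, are truthful for all regular filters. Then each linear form $\sum_h(w(s,h)-w(t,h))v_h$ separates $s$ from $t$, so it equals $c_{st}(v_s-v_t)$. Summing around triples of answers shows that all $c_{st}$ are equal. Hence $w(s,h)=c\,\mathbf 1_{\{h=s\}}+b_h$.

### 5.1. Exchanging the hidden types

Call a function of $\theta\in\mathbb R$ *trigonometric* if it is a real rational function of $\cos\theta$ and $\sin\theta$. Unless it is identically zero, such a function has only countably many zeros and poles.

A *loop* is a family $(\alpha(\theta),q(\theta))$ with trigonometric entries and two properties:

(i) For $\theta$ in some open interval $J$, the pair $(\alpha(\theta),\delta_{q(\theta)})$ is a model on $\mathcal R$.

(ii) There are a real $T$ and a permutation $\rho$ of $\mathcal H$, moving at least one prototype, such that
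$$\alpha_h(\theta+T)=\alpha_{\rho(h)}(\theta),\qquad q_h(\theta+T)=q_{\rho(h)}(\theta)\qquad\text{for all }h.$$

Outside $J$, the entries need not be probabilities.

For any loop there are distinct answers $s,t$ with $\rho(\{s,t\})\ne\{s,t\}$. Take a prototype $s$ moved by $\rho$, and any $t\in\mathcal S\setminus\{s,\rho(s)\}$. This uses $K\ge3$. We use this pair in (5), and write $G_\theta$ for the result of substituting the loop there.

The coefficients of $G_\theta$ are trigonometric. By (ii), $M(\theta)=\sum_h\alpha_h(\theta)q_h(\theta)^{\otimes m}$ has period $T$. Reindexing the sum in (5) therefore gives
$$G_{\theta+T}(v\circ\rho)=G_\theta(v),\qquad\text{where }(v\circ\rho)_h=v_{\rho(h)}.\tag{7}$$

LEMMA 5.2. *Let $G_\theta(v)$ be a polynomial in $v$ with trigonometric coefficients that satisfies (7), where $\rho(\{s,t\})\ne\{s,t\}$. If $G_\theta$ separates $s$ from $t$ for all $\theta\in J$, then all its coefficients are identically zero.*

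PROOF. Suppose not. For a pair $e=\{g,h\}$, expand $G_\theta$ in linear coordinates of which $v_g-v_h$ is one. Let $k_e$ be the least exponent of $v_g-v_h$ in a monomial whose coefficient is not identically zero. For all $\theta$ outside a countable set, $G_\theta$ is defined and nonzero, and $\operatorname{ord}_eG_\theta=k_e$ for every $e$.

Choose $\theta\in J$ such that both $\theta$ and $\theta+T$ avoid this set. By Lemma 5.1, $k_e$ is odd exactly when $e=\{s,t\}$. By (7),
$$k_e=\operatorname{ord}_eG_{\theta+T}=\operatorname{ord}_{\rho(e)}G_\theta=k_{\rho(e)}.$$
So $\rho$ preserves $\{s,t\}$, a contradiction. □

THEOREM 5.3. *For any fixed $N$, $m$ and $Q$, no mechanism is strictly truthful at all triples $(\alpha,\mathcal Q,p)$ on $\mathcal R$.*

PROOF. Take any prior $\alpha$ and any $q\in\mathcal R$, and let $\rho$ exchange types $1$ and $2$. Set
$$\alpha_h(\theta)=\alpha_h\cos^2\theta+\alpha_{\rho(h)}\sin^2\theta,\qquad q_h(\theta)=q_h\cos^2\theta+q_{\rho(h)}\sin^2\theta.$$
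This is a loop, with $T=\pi/2$ and $J$ a small interval around $0$. For a mechanism as in the statement, (6) makes $G_\theta$ positive on $C_s$ and negative on $C_t$ for all $\theta\in J$. This contradicts Lemma 5.2. □

The binary case is different. Under the strict regularity of Kamble et al., an evaluation raises the probability that a peer shares it. So two objects suffice: as in [Dasgupta and Ghosh 2013], reward agreement with a peer and subtract agreement with an independent rater of another object.

### 5.2. The number of raters

THEOREM 5.4. *If $m<m^*$, then $\mathcal R$ is not elicitable with $m$ raters.*

PROOF. We first show that it is enough to find a loop on which $M(\theta)$ is constant. Given such a loop, suppose a sequence of mechanisms elicits $\mathcal R$. Choose an agent for each $N$, and pass to a subsequence along which she rates a constant number $d\ge1$ of objects.

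Since $M$ is constant, the polynomial $D$ of the $N$th mechanism does not depend on $\theta$. It has degree at most $m-1$ in each $x_i$. Let $V$ be the space of all families $G_\theta(v)$ obtained from (5) with a polynomial $D(x_1,\dots,x_d)$ of such degrees. This space has finite dimension, does not depend on $N$, and consists of families satisfying (7).

By (6), the family $G^{(N)}\in V$ of the $N$th mechanism is nonzero for large $N$. Fix a norm on $V$, and pass to a subsequence along which $G^{(N)}/\|G^{(N)}\|$ converges to some $G\ne0$. For each $\theta\in J$ and $v\in C_s$, (6) gives $G^{(N)}_\theta(v)>0$ for large $N$. Hence $G_\theta(v)\ge0$. Likewise $G_\theta\le0$ on $C_t$. This contradicts Lemma 5.2.

It remains to construct the loops. Since $m<m^*$, one of the following cases applies.

*Case 1: $m\le L-1$.* Define a circle in $\Delta$ by
$$x_\varphi(s)=\frac1K\Big(1+\frac12\cos\Big(\varphi-\frac{2\pi s}K\Big)\Big).$$
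Take the uniform prior, and let the rows be $x_{\theta+2\pi\ell/L}$ for $\ell\in\mathbb Z_L$.

Choose $\theta_0$ so that each direction $2\pi s/K$ has a unique nearest angle among the $\theta_0+2\pi\ell/L$. That angle is at distance less than $\pi/L$. Different directions are at least $2\pi/K\ge2\pi/L$ apart, so their nearest angles differ. Name the index nearest to $2\pi s/K$ type $s$, and name the remaining indices arbitrarily. The filter is then regular for $\theta$ near $\theta_0$.

The shift $T=2\pi/L$ permutes all types cyclically, so we have a loop. Each entry of $x_\varphi^{\otimes m}$ is a linear combination of the functions $e^{ib\varphi}$ with integer $|b|\le m<L$. Averaging over the $L$ angles removes every term with $b\ne0$. Thus $M(\theta)$ is constant.

*Case 2: $m\le2r-2$, where $r=L-K+2$.* Let $u$ be the uniform vector in $\Delta$. Give each type $s=3,\dots,K$ the fixed row $(u+e_s)/2$ and prior weight $1/(2(K-2))$. The other $r$ types move along a line. For $\ell\in\mathbb Z_r$, put $\varphi_\ell=\theta+\pi\ell/r$ and use
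$$\text{the row }\ u+\epsilon\tan\varphi_\ell\,(e_1-e_2)\quad\text{with prior weight}\quad c\cos^{2r-2}\varphi_\ell .$$

For $0\le a\le2r-2$, the function $\cos^{2r-2}\varphi\,\tan^a\varphi$ is a homogeneous polynomial of degree $2r-2$ in $\cos\varphi$ and $\sin\varphi$. It is therefore a linear combination of the functions $e^{2ib\varphi}$ with integer $|b|\le r-1$, and its sum over the $\varphi_\ell$ does not depend on $\theta$. Taking $a=0$, we can choose the constant $c$ so that the moving weights sum to $1/2$. Taking all $a\le m$ shows that $M(\theta)$ is constant.

Choose $\theta_0$ at which no $\cos\varphi_\ell$ vanishes. The $r\ge2$ tangents are distinct there. Name the index with the largest tangent type $1$, the index with the smallest type $2$, and the others $K+1,\dots,L$. Take $\epsilon>0$ so small that $\epsilon|\tan\varphi_\ell|<1/(2K)$ near $\theta_0$. Columns $1$ and $2$ then have unique maxima at types $1$ and $2$. Each column $s\ge3$ exceeds $1/2$ at type $s$ and is at most $1/K$ elsewhere. So the filter is regular near $\theta_0$. Finally, the shift $T=\pi/r$ permutes the moving types cyclically, so we have a loop. □

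*Remark* 5.5. The point masses $\delta_q$ are not essential when each agent performs one task. Expected payments then depend on $\mathcal Q$ only through $q$. Any regular $q$ with positive entries is the mean of a distribution with full support in $\mathcal R$. So for $Q=1$, both theorems hold even if only such distributions are allowed.

*Remark* 5.6. With two raters, the failure occurs near every model whose ensemble filter has positive entries. Put $z_h=\sqrt{\alpha_h}\,q_h$, and replace $(z_1,z_2)$ by
$$(z_1\cos\theta+z_2\sin\theta,\ \ z_2\cos\theta-z_1\sin\theta).$$
Recover a model by $\alpha_h=(\sum_sz_h(s))^2$ and $q_h=z_h/\sum_sz_h(s)$. This is a loop with $T=\pi/2$, and $M=\sum_hz_h^{\otimes2}$ is constant on it. Since $J$ can be arbitrarily short, two raters do not suffice even if the designer knows $(\alpha,q)$ to within any fixed positive accuracy.

## 6. IRREGULAR POPULATION

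We now ask whether (1) can be relaxed. Convexity is a natural requirement on a domain, since an agent who picks one of two filters at random for each object has their mixture as her filter. When $L=K$, call a domain *neutral* if it is invariant under applying the same permutation to types and answers.

THEOREM 6.1. *Let $\mathcal B$ be a convex domain.*

*(a) If $\mathcal B\supseteq\mathcal R$ and $\mathcal B$ is elicitable with some number of raters, then every $p\in\mathcal B$ satisfies (1) with weak inequalities.*

*(b) Suppose that $L=K$, and that $\mathcal B$ is neutral and contains the identity filter. Then $\mathcal B$ is elicitable with some number of raters if and only if $\mathcal B\subseteq\mathcal R$.*

PROOF. We use the observation behind Proposition 5.2 of Kamble et al. [2015]:

$(*)$ In an elicitable domain, column $s$ of one filter cannot be a positive multiple of column $t\ne s$ of another.

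Indeed, this would contradict (6), because $G$ is homogeneous.

(a) Consider the functions $f_{s,g}(p)=p(s|s)-p(s|g)$, for $s\in\mathcal S$ and $g\ne s$, on the affine space of matrices with unit row sums. No two are proportional. Two of them involve the same rows only if they are $f_{s,g}$ and $f_{g,s}$, and these are not proportional because $p(s|s)$ and $p(g|s)$ vary independently when $K\ge3$.

Suppose one of these functions is negative at some $p\in\mathcal B$. Choose $p_0\in\mathcal R$ with positive entries such that the ratios $f(p_0)/f(p)$ are distinct over the functions $f$ that are negative at $p$. This excludes only finitely many hyperplanes, and $\mathcal R$ has nonempty interior. Along the segment from $p_0$ to $p$, these functions change sign at distinct points, while the others stay positive before the endpoint. So $\mathcal B$ contains a filter $q$ with positive entries at which exactly one function $f_{s,g}$ is negative and all others are positive. Column $s$ of $q$ has its unique maximum at $g$.

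If $g\in\mathcal S$, this column lies in $C_g$. It is then a positive multiple of column $g$ of a regular filter, contradicting $(*)$.

If $g\notin\mathcal S$, let $\rho$ exchange $s$ and $g$. The filter with rows $q'_h=q_{\rho(h)}$ is regular. Take the uniform prior and any $t\in\mathcal S\setminus\{s\}$. For each $N$, the gain polynomials of the models with filters $q$ and $q'$ satisfy $G'(v\circ\rho)=G(v)$. Normalize both by $\|G\|$ and pass to a limit as in Theorem 5.4. We obtain nonzero polynomials $G,G'$ that satisfy the same relation and both separate $s$ from $t$. Then
$$\operatorname{ord}_{\{s,t\}}G'=\operatorname{ord}_{\{g,t\}}G .$$
By Lemma 5.1, the left side is odd and the right side is even, a contradiction.

(b) Sufficiency follows from Theorem 4.1. Conversely, suppose some $p\in\mathcal B$ has $p(s|t)\ge p(s|s)$ with $t\ne s$. The segment from the identity filter to $p$ contains a filter $p'\in\mathcal B$ with $p'(s|s)=p'(s|t)$. Let $\rho$ exchange $s$ and $t$. By neutrality, the filter $p''(y|h)=p'(\rho(y)|\rho(h))$ belongs to $\mathcal B$. Its column $t$ equals column $s$ of $p'$, contradicting $(*)$. □

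## 7. DISCUSSION

Agreement on a prototype for each answer is enough to elicit a heterogeneous population, even if each member answers a single question. The exact requirement is $\max\{L,2(L-K)+3\}$ raters per object. Neither more objects nor a larger bounded workload can make up for a missing rater. The success of two raters and finitely many tasks on binary questions depends on a symmetry that disappears once there is a third answer.

Some questions remain. The threshold is a worst case over models, as detail-freeness requires. Remark 5.6 rules out two raters throughout the interior of the model space, but we have not determined the threshold for generic models. For $L>K$ we have shown that regularity is maximal, but we have not classified the other maximal domains. Finally, Mechanism 1 uses signed payments and a moment fit for which we claim no computational efficiency, while Mechanism 2 is simple but may need more raters and very many objects. A rule with the simplicity of the second and the rater count of the first would be valuable in practice.
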